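# Growing Convolutional Layers: How Many Channels Does It Take to Fix an Expressivity Bottleneck?

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressivity bottleneck of a fully connected layer can be fixed optimally: one singular value decomposition gives the best $K$ neurons to add. For convolutional layers, the known formula only optimizes a bound. We ask how many channels an efficient growth method must add to do as well as the best $K$ channels. If the outgoing kernel has $r$ positions, then $r^2K$ channels suffice, and we prove that the exponent 2 is optimal unless P = NP. It is NP-hard to distinguish a bottleneck that one channel removes almost entirely from one that $r^{2-\varepsilon}$ channels leave almost intact. More generally, for every budget $K'\ge r$, the fraction of the optimal gain that can be guaranteed is $\min(1,K'/r^2K)$, up to a factor $r^\varepsilon$. For each fixed, large enough kernel with stride one and standard padding, the optimal number of channels is NP-hard to approximate within $r^{1-\varepsilon}$. For $3\times3$ kernels it admits no approximation scheme unless P = NP.

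## 1 Introduction

**Growth from expressivity bottlenecks.** Verbockhaven et al. (2024) define the expressivity bottleneck of a layer as the squared distance between the update that backpropagation requests and the best update that the layer can produce. Their method, TINY, linearizes the activation function and adds the neurons that reduce this distance the most. For fully connected layers this is a low-rank approximation problem, and the optimal number of neurons is a matrix rank. The method refines GradMax (Evci et al., 2022), and recent work on growth builds on it (Florido Gomez & Rivaud, 2026).

**The convolutional case.** A new convolutional channel is read by the next layer at $r$ positions, with $r=9$ for a $3\times3$ kernel. The resulting problem is no longer solved by a truncated SVD, so TINY minimizes an upper bound on the bottleneck. To our knowledge, the loss that this causes has not been quantified, and it was not known how much of it a better algorithm could avoid. Since the purpose of growth is to keep networks small, we measure the loss in channels: *how many channels must a polynomial-time method add to match the best $K$?*

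**Low-rank factorization of convolutions.** Similar least-squares problems arise in network compression (Jaderberg et al., 2014). Zhang et al. (2015) solve the case of a $1\times1$ outgoing kernel by an SVD of the responses, a form of reduced-rank regression (Izenman, 1975). Tai et al. (2016) relate data-dependent factorization to weighted low-rank approximation, which is NP-hard (Gillis & Glineur, 2011). This concerns exact optimization at a given width, and does not say how many extra channels are needed.

**Rank minimization.** With one output channel, our question is about low-rank matrices in an affine space (Buss et al., 1999). Recent gap results for rank problems over finite fields use moment matrices (Guruswami et al., 2026; Hair & Sahai, 2026). No result about a single matrix can give a gap larger than $r$ here, because a matrix with $r$ columns has rank at most $r$. A second factor $r$ comes from the way output channels share hidden channels.

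Our contributions are the following:

- one SVD yields $r^2K$ channels that match the best $K$, whereas the TINY formula has no such guarantee (Section 3.1);
- this is optimal up to a factor $r^\varepsilon$, for all budgets of at least $r$ channels, unless P = NP (Section 3.2, the main result);
- a factor $r^{1-\varepsilon}$ remains necessary for fixed kernels with stride one, and a factor larger than one is necessary for $3\times3$ kernels (Section 4).

## 2 Main concepts

### 2.1 Notations

We use the linearized problem of Verbockhaven et al. (2024, Appendix C.2.2). Let $p$ be the number of weights in an incoming kernel, and let the outgoing kernel have $r=d^2$ positions. Each pair $s$ of a sample and an output pixel defines a matrix $X_s\in\mathbb R^{p\times r}$, whose columns are the input patches on which that pixel depends. The desired update of output channel $b$ at $s$ is $V_{s,b}$.

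Adding $K$ channels with incoming weights $\alpha_k\in\mathbb R^p$ and outgoing weights $\omega_{b,k}\in\mathbb R^r$ leaves the bottleneck

$$\Psi(F)=\sum_{s,b}\big(\langle X_s,F_b\rangle-V_{s,b}\big)^2,\qquad F_b=\sum_{k=1}^K\alpha_k\,\omega_{b,k}^T. \tag{1}$$

We omit the normalization by the number of samples. Matrix norms and inner products are the Frobenius ones.

**Definition 2.1 (Width and gain).** The *width* of $F=(F_b)_b$ is the dimension of the span of all columns of all the $F_b$. It is the least number of channels that realizes $F$. The optimal gain with $K$ channels is

$$G_K=\Psi(0)-\inf\{\Psi(F):\ \operatorname{width}(F)\le K\}.$$

The *optimal number of channels* $K^*$ is the least width of a global minimizer of $\Psi$.

Every list of matrices $X_s$ occurs in (1). It suffices to take $1\times1$ incoming kernels and unpadded $d\times d$ images with $p$ channels. The same instances occur for larger images with stride $d$, and for a convolutional layer followed by flattening and a dense layer. Every $V$ occurs for the square loss when the layer being grown is empty. In complexity statements, the data are rational numbers written in binary.

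### 2.2 Approach

**Two factors of $r$.** One hidden channel can serve $r$ independent outputs, since each output has its own outgoing kernel. Conversely, one output may need $r$ hidden channels, one for each position. These extremes differ by a factor $r^2$, and we show that an efficient algorithm can hardly tell them apart.

**Encoding a formula.** Following Plaisted (1984), in the real form of Perrucci & Sabia (2007), we encode a Boolean assignment as one real number. The entries of $F$ play the role of moments of a distribution of this number. As in Prony's method, moments that obey short linear recurrences reveal a point of the support, and hence a satisfying assignment.

**Preventing sharing.** The main step, Lemma B.3, shows that outputs whose moments obey no short recurrence can hardly share channels. It uses a few columns to test quadratically many shifts of the moment sequences. It plays the role of an unbalanced dimension expander (cf. Forbes & Guruswami, 2015) and tolerates numerical errors.

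## 3 Fixing a convolutional bottleneck

Proofs for this section are in Appendices A and B.

### 3.1 Matching $K$ channels with $r^2K$ channels

TINY chooses its incoming weights in the range of $S^{-1}N$, where $S\propto\sum_sX_sX_s^T$ and $N$ concatenates the matrices $\sum_sV_{s,b}X_s$. This range can miss almost all of the gain.

For example, take $p=r=2$, one output, and two samples:

$$X_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad V_1=1,\qquad X_2=\begin{pmatrix}t&0\\0&-t\end{pmatrix},\quad V_2=0.$$

TINY proposes only $\alpha\propto(1,0)^T$. Even with the best outgoing weights, this channel gains $1/(1+t^2)$. The channel $\alpha=\omega=(1,1)^T$ gains $1$.

A guarantee follows if we decompose the fitted outputs instead. Let $\hat V$ be the unconstrained least-squares fit of $V$ in (1), with nonzero singular values $\sigma_1\ge\dots\ge\sigma_R$.

**Proposition 3.1.** *For every $K'$, a least-squares fit and one SVD give $K'$ channels whose gain is $\sum_{j\le\lfloor K'/r\rfloor}\sigma_j^2$. For every $K$, this gain is at least*

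$$\min\Big(1,\frac{\lfloor K'/r\rfloor}{rK}\Big)\,G_K .$$

*In particular, $r^2K$ channels match the best $K$ channels. Moreover $R/r\le K^*\le rR$.*

For $r=1$ this recovers the optimality of the fully connected solution and the identity $K^*=R$.

### 3.2 Optimality of the exponent

Proposition 3.1 is an elementary use of reduced-rank regression, and makes no attempt to share channels between singular directions. It nevertheless cannot be improved by any power of $r$.

**Proposition 3.2 (Main result).** *Fix a rational $\varepsilon\in(0,1)$ and an integer $g\ge0$, and write $K=r^g$. Given an instance of (1), it is NP-hard to distinguish between:*

- *YES: $G_K\ge(1-\varepsilon)\,\Psi(0)$;*
- *NO: for every $K'\ge1$,* $\displaystyle\ G_{K'}\le r^{\varepsilon}\,\frac{K'}{r^2K}\,\Psi(0)$.

The reduction is deterministic, and $r$ grows with the instance. Evaluating $\Psi$ on the output of an algorithm gives the following consequence.

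**Corollary 3.3.** *Assume P ≠ NP and let $\varepsilon>0$. No polynomial-time algorithm guarantees a constant fraction of $G_K$ with $r^{2-\varepsilon}K$ channels, even for $K=1$. No polynomial-time algorithm guarantees $r^{-2+\varepsilon}G_K$ with $K$ channels, even for $K\ge r$.*

For comparison, Proposition 3.1 guarantees $G_K$ with $r^2K$ channels, and $G_K/2r^2$ with $K\ge r$ channels.

## 4 About fixed kernels and stride one

One may suspect that the difficulty comes from growing kernels or from non-overlapping windows. We therefore consider *translation-invariant instances*: the stride is one, and the images have a wide border of zeros, so that zero padding, circular padding and no padding all give the same problem.

**Proposition 4.1.** *For translation-invariant instances with $1\times1$ incoming kernels:*

1. *for every $\varepsilon>0$ and every fixed, sufficiently large $r=d^2$, it is NP-hard to approximate $K^*$ within a factor $r^{1-\varepsilon}$;*
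2. *for $3\times3$ outgoing kernels, it is NP-hard to approximate $K^*$ within some absolute constant larger than $1$.*

In these instances the bottleneck can be removed entirely. The same lower bounds therefore apply to the factor by which an algorithm must exceed $K$ in order to attain $G_K$.

The proof is in Appendix C. Lubotzky & Zelmanov (2008) used Kazhdan's property (T) to make every small subspace expand under a few matrices. We use it so that the only subspaces that fail to expand are close to sums of prescribed coordinate blocks. Choosing channels then amounts to choosing blocks, which is a covering problem.

## 5 Conclusion

In the worst case, an efficient method needs $r^{2-o(1)}$ channels for each channel of an optimal convolutional addition, and one SVD achieves $r^2$. The exact optimality available for fully connected layers is already lost for $3\times3$ kernels.

These results concern one addition in the linearized problem, and the instances of Proposition 3.2 are very ill-conditioned. They do not predict the behavior of TINY on natural images. For fixed kernels, and for translation-invariant instances, we only locate the best exponent between $1$ and $2$.

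**Appendix outline**

- Appendix A proves Proposition 3.1.
- Appendix B proves Proposition 3.2.
- Appendix C proves Proposition 4.1.

## A Proof of Proposition 3.1

Let $V(F)=(\langle X_s,F_b\rangle)_{s,b}$. By orthogonality,

$$\Psi(F)=\|V-\hat V\|^2+\|\hat V-V(F)\|^2.$$

If $F$ has width $K$, all the $F_b$ lie in a space of dimension $rK$, so $V(F)$ has rank at most $rK$. The Eckart–Young theorem gives $G_K\le\sum_{j\le rK}\sigma_j^2$, and we also get $R\le rK^*$.

Conversely, the $j$-th left singular vector of $\hat V$ equals $(\langle X_s,F^{(j)}\rangle)_s$ for some $F^{(j)}\in\mathbb R^{p\times r}$. Use the $rt$ columns of $F^{(1)},\dots,F^{(t)}$ as incoming weights. Each $F_b$ can then be any linear combination of these matrices, so the rank-$t$ truncation of $\hat V$ is realized. Take $t=\lfloor K'/r\rfloor$ for the gain, using that the $\sigma_j$ are nonincreasing. Take $t=R$ for the bound on $K^*$. ∎

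## B Proof of Proposition 3.2

We reduce from 3SAT. The formula has $\nu\ge4$ variables and at most $\nu$ clauses, each with three distinct variables.

### B.1 Encoding an assignment by a real number

**Lemma B.1.** *One can compute in polynomial time a tree with root $o$ and depth at most $\nu$, a rational polynomial $\phi_u$ for each node $u\ne o$, and a rational polynomial $f_u$ for each leaf, with the following properties. Given $\beta\in\mathbb C$, set $\beta_o=\beta$ and $\beta_u=\phi_u(\beta_{u^-})$, where $u^-$ is the parent of $u$.*

- *If the formula is satisfiable, some $\beta$ has $\beta_u\in[-1,1]$ at all nodes and $f_u(\beta_u)=0$ at all leaves.*
- *Otherwise, every $\beta\in\mathbb C$ has a leaf with $|f_u(\beta_u)|\ge2^{-\mathrm{poly}(\nu)}$.*

We write $k$ for the number of nodes and $\ell$ for the largest degree of these polynomials.

*Proof.* Assign the first $\nu$ primes to the variables, and let $M$ be their product. An $M$-th root of unity encodes the assignment in which a variable is true when its prime divides the order of the root. Every assignment is encoded.

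For a clause, let $n$ be the product of its three primes. If $\zeta^M=1$, the order of $\zeta^{M/n}$ is $\gcd(\operatorname{ord}\zeta,n)$. So $\zeta$ satisfies the clause exactly when $\zeta^{M/n}$ does.

Attach to the root one path per clause. Its maps $\phi_u$ are the Chebyshev polynomials whose degrees are the primes dividing $M/n$. If $\beta=(\zeta+\zeta^{-1})/2$, the value at the leaf is $(z+z^{-1})/2$, where $z=\zeta^{M/n}$. Let $f_u$ be the monic polynomial whose roots are the real parts of the $n$-th roots of unity satisfying the clause. It is rational and is computed from cyclotomic polynomials of polynomial degree. The first claim follows.

For the second claim, write $\beta=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$, and suppose $|f_u(\beta_u)|\le(8M^2)^{-\ell}$ at all leaves. For each clause, some satisfying $n$-th root of unity $w$ then has

$$|z-w|\,|z-\bar w|=2|z|\,|\beta_u-\operatorname{Re}w|\le(2M)^{-2}.$$

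After possibly conjugating $w$, we get $z=we^{\vartheta}$ with $|\vartheta|\le1/M$. Hence $\zeta e^{-\vartheta n/M}$ is an $M$-th root of unity that satisfies the clause. The roots obtained for two clauses have ratio $e^{\vartheta'}$ with $|\vartheta'|\le2/M$, so they are equal. The formula is therefore satisfiable. ∎

### B.2 Short recurrences reveal an assignment

Let $q_0\ge1$, $q=q_0^2$ and $P=q\ell$. For each node $u\neq o$, consider a linear form $\mu_u$ on polynomials in $x,y$ with $\deg_x<q_0$ and $\deg_y\le P+q$. At the root, $\mu_o$ is a linear form on polynomials in $y$ of degree at most $P+q$, and $x$ is read as $y$. The *consistency equations* are, for $0\le e'<q_0$,

$$\begin{aligned}\mu_u(x^{e'}y^e)&=\mu_{u^-}\big(x^{e'}\phi_u(y)^e\big)&&(u\ne o,\ e\le q),\\ \mu_u\big(x^{e'}f_u(y)\big)&=0&&(u\text{ a leaf}).\end{aligned}\tag{2}$$

For a satisfiable formula, evaluation at $(\beta,\beta_u)$ solves them.

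**Lemma B.2.** *Let $\eta\in(0,1)$. One can compute $\delta_0=2^{-\mathrm{poly}(\nu,q,\log(1/\eta))}$ such that the following three conditions imply that the formula is satisfiable.*

1. *$|\mu_o(1)|\ge\eta$.*
2. *Equations (2) hold up to $\delta_0$.*
3. *Each node has a monic polynomial $\chi_u$ of degree at most $q$, with roots of modulus at most $2$, such that $|\mu_u(x^{e'}y^e\chi_u(y))|\le\delta_0$ for all $e'<q_0$ and $e\le P$. At the root, $\deg\chi_o\le q_0$ and only $e'=0$ is required.*

*Proof.* Set $\delta_0=\eta\theta^{q_0}$, where $\theta=2^{-\mathrm{poly}(\nu,q)}$ is sufficiently small. Extend the forms complex-linearly.

*Isolating one root.* Let $\pi_j$ be the product of the first $j$ linear factors of $\chi_o$, and let $a_j=\max_{e\le P}|\mu_o(\pi_jy^e)|$. We have $a_0\ge\eta$ and $a_{\deg\chi_o}\le\delta_0$. So there is a first index $j<\deg\chi_o$ with $a_{j+1}\le\theta a_j$. It satisfies $a_j\ge\eta\theta^j\ge\delta_0/\theta$.

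Write $\pi_{j+1}=(y-\beta)\pi_j$ and define

$$\tilde\mu_u(f)=\mu_u\big(\pi_j(x)f(y)\big)/a_j .$$

The coefficients of $\pi_j$ have absolute sum at most $3^{q_0}$. At nodes $u\ne o$, the forms $\tilde\mu_u$ therefore satisfy conditions 2 and 3 with $e'=0$, up to $3^{q_0}\theta$. Below, $\approx$ denotes equality up to $2^{\mathrm{poly}(\nu,q)}\theta$, with a polynomial that does not depend on $\theta$.

At the root, $|\tilde\mu_o(y^{e+1})-\beta\tilde\mu_o(y^e)|\le\theta$ for $e\le P$, and $|\beta|\le2$. Setting $\kappa=\tilde\mu_o(1)$, we obtain the case $u=o$ of

$$\tilde\mu_u(y^e)\approx\kappa\,\beta_u^e\qquad(e\le P).\tag{3}$$

Since $\max_{e\le P}|\tilde\mu_o(y^e)|=1$, this gives $|\kappa|\ge2^{-P-1}$.

*Descending the tree.* Assume (3) at $u^-$. By (2), it holds at $u$ for $e\le q$. Condition 3 then gives $\kappa\chi_u(\beta_u)\approx0$. Hence $|\chi_u(\beta_u)|<1$, which forces $|\beta_u|\le3$.

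The sequence $\tilde\mu_u(y^e)-\kappa\beta_u^e$ thus satisfies the recurrence $\chi_u$ with errors $\approx0$, and its first $q$ terms are $\approx0$. The recurrence is monic, with coefficients of absolute sum at most $3^q$. Running it for $P$ steps proves (3) at $u$.

Each level multiplies the error by $2^{\mathrm{poly}(\nu,q)}$, and there are at most $\nu$ levels. At every leaf, (2) and (3) now give $f_u(\beta_u)\approx0$. Lemma B.1 concludes. ∎

### B.3 Sequences that cannot share channels

Fix integers $m,h,c\ge1$. Choose positive integers $s_{ij}$, for $1\le i\le m$ and $1\le j\le2m$, that satisfy no nontrivial integer relation with coefficients of absolute sum at most $2h$. In particular they are distinct. A greedy choice excludes at most $2h(4m^2+1)^{2h-1}$ values at each step, so for fixed $h$ the $s_{ij}$ are polynomial in $m$. Set

$$L=4\max s_{ij},\qquad H=3m^2L.$$

We consider real sequences indexed by $n\ge0$ and supported in $[0,N)$. The variable $y$ acts on them by $(yw)(n)=w(n+c)$. For a tuple $w=(w_1,\dots,w_m)$ of sequences, define

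$$Y_j(w)=\sum_{i=1}^my^{ijL}w_i,\qquad Y'_j(w)=\sum_{i=1}^my^{ijL+s_{ij}}w_i\qquad(1\le j\le2m).$$

We use the weighted norms $\|w_i\|_\lambda^2=\sum_n\lambda^{-2n}w_i(n)^2$ and $\|w\|_\lambda^2=\sum_i\|w_i\|_\lambda^2$. If $w_i$ vanishes on $[0,cH)$, then $\|y^ew_i\|_\lambda=\lambda^{ce}\|w_i\|_\lambda$ for $e\le H$.

**Lemma B.3.** *Let $\mathcal W$ be an $a$-dimensional space of tuples that vanish on $[0,cH)$, and let $E$ be a space of sequences of dimension at most $K'$. Suppose that for all $\lambda\in[8,(8N)^{3N^2}]$, all $w\in\mathcal W$ and all $j$, both $Y_j(w)$ and $Y_j'(w)$ are within $\|w\|_\lambda/32$ of $E$ in the norm $\|\cdot\|_\lambda$. Then*

$$am\le3h\,K'^{\,1+1/h}.$$

*Proof.* **Step 1: a norm in which $E$ is almost a coordinate subspace.** Let $\Delta_I$ be the maximal minors of a basis matrix of $E$, indexed by sets of rows $I$. The function

$$\log\lambda\ \mapsto\ \max_I\Big(\log|\Delta_I|-\log\lambda\sum_{n\in I}n\Big)$$

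is convex and piecewise affine, with at most $N^2$ breakpoints. Choose $\lambda$ in the given range so that $\log\lambda$ is at distance at least $\log(8N)$ from all of them. Let $\Lambda$ be a maximizing set at this point. From now on we drop the subscript $\lambda$.

Exchanging one element of $\Lambda$ changes the slope by at least $1$, so it divides the weighted minor by at least $8N$. By Cramer's rule, each weighted entry of $f\in E$ outside $\Lambda$ is a combination of those in $\Lambda$, with coefficients of modulus at most $1/(8N)$. Therefore

$$\|f|_{\Lambda^c}\|\le\|f\|/8\quad(f\in E),\qquad|\Lambda|\le K'.\tag{4}$$

**Step 2: subspaces on which one term of $Y_j$ dominates.** Put $\rho=\lambda^{cL/2}$. For $0\le i\le m$ and $0\le j\le2m$, consider the quadratic form on $\mathcal W$

$$Q_{ij}(w)=\sum_{l>i}\rho^{2l(2j+1)}\|w_l\|^2-\sum_{l\le i}\rho^{2l(2j+1)}\|w_l\|^2 .$$

Write $\mathcal W=\mathcal W^-_{ij}\oplus\mathcal W^+_{ij}$, where $Q_{ij}$ is nonpositive on the first summand and positive definite on the second. Let $n_{ij}=\dim\mathcal W_{ij}^-$, so that $n_{0j}=0$ and $n_{mj}=a$. For $i,j\ge1$, set

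$$Z_{ij}=\mathcal W^-_{ij}\cap\mathcal W^+_{i-1,j-1}.$$

Then $\dim Z_{ij}\ge n_{ij}-n_{i-1,j-1}$. These differences telescope to $a$ along each of the $m$ diagonals $j-i=1,\dots,m$. Hence

$$\sum_{i,j}\dim Z_{ij}\ge am.\tag{5}$$

Take a nonzero $w\in Z_{ij}$, and let $A_l=\|y^{ljL}w_l\|=\rho^{2lj}\|w_l\|$. The two sign conditions give

$$\sum_{l>i}A_l^2\le\rho^{-2}\sum_{l\le i}A_l^2,\qquad\sum_{l<i}A_l^2\le\rho^{-2}\sum_{l\ge i}A_l^2 .$$

Adding them yields $\sum_{l\ne i}A_l^2\le4\rho^{-2}A_i^2$. So $z=y^{ijL}w_i$ is nonzero, and $\|w\|\le2\|z\|$.

Each extra shift $y^{s_{lj}}$ multiplies a norm by at most $\rho^{1/2}$, and $\rho^{1/2}\ge8^{2m^2}\ge64\sqrt m$. Consequently

$$\|Y_j(w)-z\|,\ \ \|Y'_j(w)-y^{s_{ij}}z\|\ \le\ 2\sqrt m\,\rho^{-1/2}\|z\|\ \le\ \|z\|/32 .$$

**Step 3: from subspaces to edges.** By the hypothesis, each of $z$ and $y^{s_{ij}}z$ is within $1/8$ of its own norm from $E$. By (4), each has at most $1/16$ of its squared norm outside $\Lambda$.

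The shift multiplies all weighted entries of $z$ by the same factor. So $z$ has at most $1/8$ of its squared norm outside $\Lambda\cap(\Lambda+cs_{ij})$, and cannot vanish on this set. The linear map sending $w$ to the restriction of $z$ to this set is thus injective, and

$$\dim Z_{ij}\le|\Lambda\cap(\Lambda+cs_{ij})|.$$

Join two elements of $\Lambda$ by an edge labeled $(i,j)$ when they differ by $cs_{ij}$. By (5), this graph has at least $am$ edges.

**Step 4: counting walks.** We use a standard count of walks with distinct labels (cf. Keevash et al., 2007). We may assume $a\ge1$. The graph has a subgraph of minimum degree at least $D=am/K'$, and each label occurs at most twice at a vertex. If $D>2h$, at least $(D-2h)^h$ walks of length $h$ with distinct labels start at a given vertex of this subgraph.

By the choice of the $s_{ij}$, the endpoint of such a walk determines its set of signed labels. So there are at most $h!\,K'$ such walks. In all cases $D\le2h+hK'^{1/h}\le3hK'^{1/h}$. ∎

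### B.4 The reduction

**Parameters.** Let $h=\lceil2(2+g)/\varepsilon\rceil$. Choose $m=\mathrm{poly}(\nu)$ so that $r=5mk$ is a perfect square and

$$r^{\varepsilon/2}>150\,hk^3.\tag{6}$$

Let $K=r^g$, and take $s_{ij},L,H$ from Section B.3. Apply Lemma B.2 with

$$q_0=m^2K^2H,\qquad\eta=1/(4r^{2+g}mK),$$

and set $\delta_1=3^{-q}\delta_0$. For an integer $t$ fixed below, put $n_0=P+qt$ and $n_1=n_0+t+q+H$.

**Rows and columns.** We describe one matrix $F\in\mathbb R^{p\times r}$. Each node $u$ owns a block of rows and a block of $5m$ columns.

The rows of $u$ are indexed by a monomial $x^{e'}y^e$ and a coordinate in $\{1,\dots,K\}$. Here $e\le n_1$ and $e'<q_0$, with only $e'=0$ at the root. We list the rows by increasing $e$, which we call their *degree*, in the same order within each degree.

A column restricted to these rows can be read as an $\mathbb R^K$-valued linear form on polynomials. It can also be read as a sequence, extended by zeros. Multiplication by $y$ is then the shift of Section B.3, with $c=K$ at the root and $c=Kq_0$ elsewhere.

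Denote the columns of $u$, restricted to the rows of $u$, by

$$\mu_u=(\mu_{u,1},\dots,\mu_{u,m}),\qquad\xi_{u,j},\ \xi'_{u,j}\quad(1\le j\le2m).$$

Let $\mathcal C(F)$ be the vector of residuals of the following homogeneous linear equations:

- equations (2) for the family $(\mu_{u,i})_u$, for each $i$ and each of the $K$ coordinates;
- $\xi_{u,j}=Y_j(\mu_u)$ and $\xi'_{u,j}=Y'_j(\mu_u)$, on rows of degree at most $n_1-H$.

Finally, let $\tau(F)=(\mu_{o,i}(1))_{i\le m}\in\mathbb R^{mK}$.

**The bottleneck.** There are $mK$ output channels. With $\mathbf e_b$ the standard basis of $\mathbb R^{mK}$, we set

$$\Psi\big((F_b)_b\big)=\sum_b\Big(\|\tau(F_b)-\mathbf e_b\|^2+B^{-2}\|F_b\|^2+\delta^{-2}\|\mathcal C(F_b)\|^2\Big).$$

This has the form (1), with one matrix $X_s$ for each linear form, and $\Psi(0)=mK$. The remaining constants satisfy

$$B=\lceil pr/\varepsilon\rceil,\qquad2^t\ge\frac{128\cdot3^q(m+1)B}{\delta_1},\qquad\delta=\frac{\delta_1}{128\cdot3^q\,(8p)^{3p^3}}.\tag{7}$$

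Since $B\le t\cdot\mathrm{poly}(\nu)$, a polynomially large $t$ suffices. The instance is computed in polynomial time.

**Satisfiable formulas.** Take $\beta$ from Lemma B.1. For $l\le K$, let $\alpha_l$ have entry $\beta^{e'}\beta_u^e$ in row $(u,x^{e'}y^e,l)$, and zero in rows with another coordinate.

For the output $b=(i,l)$, take $F_b=\alpha_l\omega_i^T$. In the columns of $u$, the vector $\omega_i$ equals $1$ at $\mu_{u,i}$ and $0$ at the other $\mu_{u,i'}$. It equals $\beta_u^{ijL}$ at $\xi_{u,j}$ and $\beta_u^{ijL+s_{ij}}$ at $\xi'_{u,j}$.

Then $\mathcal C(F_b)=0$ and $\tau(F_b)=\mathbf e_b$, and all entries lie in $[-1,1]$. So $K$ channels achieve $\Psi\le mK\,pr/B^2\le\varepsilon\Psi(0)$.

**Unsatisfiable formulas.** Let $\gamma=r^{\varepsilon-2}K'/K$. We may assume $\gamma\le1$, so that $K'\le r^{2+g}$. Suppose that $(F_b)_b$ has its columns in a space $U$ of dimension at most $K'$, and that $\Psi\le(1-\gamma)mK$. We show that the formula is satisfiable.

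*Many combinations of outputs are well fitted.* For $v\in\mathbb R^{mK}$, let $F_v=\sum_bv_bF_b$, and denote its blocks by $\mu_u^v$ and $\xi^v_{u,j}$. The nonnegative quadratic form

$$v\mapsto\|\tau(F_v)-v\|^2+B^{-2}\|F_v\|^2+\delta^{-2}\|\mathcal C(F_v)\|^2$$

has trace $\Psi$. Its eigenvectors with eigenvalue at most $1-\gamma/2$ therefore span a space $\mathcal V$ of dimension at least $\gamma mK/2$. Every unit vector $v\in\mathcal V$ satisfies

$$\|F_v\|\le B,\qquad\|\mathcal C(F_v)\|\le\delta,\qquad\|\tau(F_v)\|\ge\gamma/4.\tag{8}$$

*A candidate recurrence at each node.* Fix $u$. We look for a nonzero real polynomial $\psi_u(y)$ such that the tuple $w^v=\psi_u(y)\mu_u^v$ vanishes on $[0,cH)$ for all $v$. This imposes $m^2KcH$ linear conditions, which is $q_0$ at the root and $q$ elsewhere. So there is a solution of at most that degree. Normalize it as

$$\psi_u=\chi_u\prod_{\zeta}(1-y/\zeta),$$

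where $\chi_u$ is monic with roots of modulus at most $2$, and all $|\zeta|>2$. The coefficients of $\psi_u$, and of its partial products, have absolute sum at most $3^q$.

Consider the linear map that sends $v\in\mathcal V$ to the entries of $w^v$ of degree at most $n_0$. Its SVD gives a splitting $\mathcal V=\mathcal V_u^{\le}\oplus\mathcal V_u^{>}$, according to whether the singular values are at most $\delta_1$ or larger.

*The recurrence fails on few dimensions.* Let $E$ be the image under $\psi_u(y)$ of the restriction of $U$ to the rows of $u$. Take a unit vector $v\in\mathcal V_u^>$. The sequence $\psi_u\xi^v_{u,j}$ belongs to $E$, and $Y_j(w^v)=\psi_uY_j(\mu_u^v)$.

By (8), these two sequences differ by at most $3^q\delta$ in degrees up to $n_0+t$, and by at most $3^q(m+1)B$ elsewhere. On the other hand, $\|w^v\|_\lambda\ge\delta_1\lambda^{-c(n_0+1)}$. For $8\le\lambda\le(8p)^{3p^2}$, (7) therefore gives

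$$\frac{\operatorname{dist}_\lambda(Y_j(w^v),E)}{\|w^v\|_\lambda}\le\frac{2\cdot3^q}{\delta_1}\Big(\delta\lambda^p+(m+1)B\,2^{-t}\Big)\le\frac1{32}.$$

The same bound holds for $Y'_j$. The map $v\mapsto w^v$ is injective on $\mathcal V^>_u$, so Lemma B.3 applies with $N=p$. Using $K'^{1/h}\le r^{\varepsilon/2}$ and (6), we get

$$\sum_u\dim\mathcal V_u^>\le\frac{3hk\,r^{\varepsilon/2}K'}{m}<\frac{\gamma mK}{2}.$$

Hence some unit vector $v$ lies in all the spaces $\mathcal V_u^\le$.

*Removing the large roots.* For this $v$, every $\psi_u\mu^v_{u,i}$ is bounded by $\delta_1$ in degrees up to $n_0$. We remove the factors $1-y/\zeta$ one at a time, using

$$w=\sum_{l<t}(y/\zeta)^l\,(1-y/\zeta)w+(y/\zeta)^tw .$$

All intermediate sequences are bounded by $3^qB\le2^t\delta_1$. Each removal therefore at most triples the bound, and loses $t$ degrees. After at most $q$ removals, $\chi_u\mu^v_{u,i}$ is bounded by $3^q\delta_1=\delta_0$ in degrees up to $P$.

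By (8), some index $i$ and some coordinate have $|\mu^v_{o,i}(1)|\ge\eta$. The corresponding scalar forms satisfy (2) up to $\delta\le\delta_0$. All three conditions of Lemma B.2 hold, so the formula is satisfiable. ∎

## C Proof of Proposition 4.1

### C.1 Results used

Call a multiset in a finite group *$\lambda$-expanding* if its average has operator norm at most $\lambda$ in every unitary representation without nonzero invariant vectors. We use four published results.

- **Property (T)** (see Ershov & Jaikin-Zapirain, 2010). The group $\mathrm{EL}_3(\mathbb F_2[x])$, generated by the elementary matrices, has property (T). That is, for each finite generating set there is $c>0$ such that, in every unitary representation without nonzero invariant vectors, each unit vector is moved by at least $c$ by some generator.
- **Amplification** (Jeronimo et al., 2022). Fix $\lambda_0<1$. From a symmetric $\lambda_0$-expanding multiset of constant size, one can compute a $\lambda$-expanding multiset of size $O(\lambda^{-2-o(1)})$, using $\mathrm{poly}(1/\lambda)$ group operations.
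- **Label Cover** (Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph in which each edge $e=uv$ carries a map $\pi_e$ from the labels of $u$ to the labels of $v$. For each $\eta>0$, with label sets of constant size, it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\eta$. By duplicating vertices, we may assume that all degrees are equal.
- **Three-dimensional matching** (Petrank, 1994). For some $\gamma\in(0,1)$, given triples covering $3k$ points, it is NP-hard to distinguish whether there are $k$ disjoint triples or at most $(1-\gamma)k$.

### C.2 Forcing coordinate blocks

Given $n$, choose $n$ distinct irreducible polynomials over $\mathbb F_2$ of the same even degree $l$. The group $\mathrm{EL}_3(\mathbb F_2[x])$ permutes the points of the $n$ projective planes over the corresponding fields. Each plane has $D=4^l+2^l+1$ points, a multiple of $3$. In polynomial time, we can make $D$ exceed any given polynomial in the input size.

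We obtain a finite group $\Gamma$ of permutation matrices on $\mathcal R=(\mathbb R^D)^n$ that preserves each of the $n$ blocks. It is doubly transitive on each block. By the Chinese remainder theorem, it is also transitive on pairs of points from any two given distinct blocks.

The four involutions $e_{12}(1),e_{23}(1),e_{31}(1),e_{12}(x)$ generate $\mathrm{EL}_3(\mathbb F_2[x])$, by the commutator relations. Together with four copies of the identity, they form a multiset $\Sigma_0$ of size $8$ whose average is positive semidefinite. By property (T), $\Sigma_0$ is $\lambda_0$-expanding for an absolute constant $\lambda_0<1$.

For a set $S$ of blocks, let $\mathcal R_S$ be their direct sum.

**Lemma C.1.** *Let $\Sigma$ be $\lambda$-expanding, let $W\subset\mathcal R$ be a subspace, and let $U=\sum_{g\in\Sigma}gW$. For every $\theta\in(0,1)$, there is a set $S$ with $\theta D|S|\le\dim U$ such that the projections $\bar W,\bar U$ of $W,U$ onto $\mathcal R_{S^c}$ satisfy*

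$$\dim\bar W\le\big(\lambda^2+\theta(1-\lambda^2)\big)\dim\bar U+2n.$$

*Proof.* Choose an inclusion-maximal maximizer $S$ of $\dim(U\cap\mathcal R_S)-\theta D|S|$. Then $\theta D|S|\le\dim U$. Moreover, every nonempty $S'\subset S^c$ satisfies

$$\dim(\bar U\cap\mathcal R_{S'})<\theta D|S'|.\tag{9}$$

We may assume $\bar U\neq0$. We rescale the blocks, following Barthe (1998) and Forster (2002). Let $Z$ be a basis matrix of $\bar U$, with row blocks $Z_v$. For $x\in[0,\infty)^{S^c}$, define

$$\Phi(x)=\log\det\sum_ve^{-x_v}Z_v^TZ_v+\theta D\sum_vx_v .$$

Select independent rows greedily, by increasing $x_v$, and keep only their minor in the Cauchy–Binet formula. With $S_t=\{v:x_v>t\}$, this gives

$$\Phi(x)\ge\text{const}+\int_0^\infty\big(\theta D|S_t|-\dim(\bar U\cap\mathcal R_{S_t})\big)\,dt .$$

By (9), $\Phi$ tends to infinity with $\|x\|$, so it has a minimizer. Multiply block $v$ by $e^{-x_v/2}$, an operation that commutes with $\Gamma$. Let $Q$ be the orthogonal projector onto the rescaled $\bar U$. The optimality conditions $\partial_v\Phi\ge0$ say that $q_v:=\operatorname{Tr}(Q_{vv})/D\le\theta$.

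The average of $g^TQg$ over $\Sigma$ fixes the rescaled $\bar W$ pointwise, so its squared norm is at least $\dim\bar W$. Let $Q_0$ be the average over all of $\Gamma$. Since $\|Q\|^2=\dim\bar U$, expansion gives

$$\dim\bar W\le\|Q_0\|^2+\lambda^2\big(\dim\bar U-\|Q_0\|^2\big).$$

The matrix $Q_0$ averages the entries of $Q$ over the orbits of $\Gamma$ on pairs. The diagonal orbits contribute $D\sum_v q_v^2\le\theta\dim\bar U$ to $\|Q_0\|^2$.

There is one other orbit for each ordered pair of blocks $(u,v)$, with at least $D^2/2$ entries. The sum of $Q$ over it is $DM_{uv}$, where

$$M=\big(\mathbf 1_u^TQ\mathbf 1_v/D\big)_{u,v}-\operatorname{diag}(q).$$

This $n\times n$ matrix is a difference of two matrices lying between $0$ and $I$, so its operator norm is at most $1$. These orbits therefore contribute at most $2\|M\|^2\le2n$. ∎

### C.3 From linear equations to images

Identify an image or a filter with its generating polynomial in $z=(z_1,z_2)$. With a wide border of zeros and stride one, convolution is polynomial multiplication, up to a reflection of the kernel. Thus one sample imposes one linear equation with polynomial coefficients on each $F_b(z)\in\mathbb R[z]^p$. The right-hand side may depend on $b$.

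Take input channels $\mathcal R\oplus\mathcal R$, and write $F_b=(f_b,f'_b)$. Suppose $|\Sigma|\le r-1$. Assign an element $g_t\in\Sigma$ to each nonzero $t\in\{0,\dots,d-1\}^2$, using every element at least once. For a constant matrix $C$ and linearly independent constant vectors $y_1,\dots,y_a$ in its range, impose

$$f'_b=\Big(\sum_{t\ne0}g_tz^t\Big)f_b,\qquad Cf_b=y_b .$$

The matrix $g_{(d-1,d-1)}$ is invertible, and $f'_b$ must fit in the kernel. Comparing lexicographically largest monomials shows that $f_b$ is constant. The columns of $F_b$ are then $(f_b,0)$ and the vectors $(0,g_tf_b)$. Hence

$$K^*=a+\min\dim U,\qquad U=\sum_{g\in\Sigma}gW,\quad W=\operatorname{span}(f_1,\dots,f_a),\tag{10}$$

where the minimum is over the solutions of $Cf_b=y_b$.

### C.4 Large fixed kernels

Choose a $\lambda$-expanding $\Sigma$ with $|\Sigma|\le r-1$ and $\lambda^{-2}=r^{1-o(1)}$. Take a Label Cover instance with $N$ vertices of degree $\Delta$. Create one block for each pair of a vertex and a label, with $D\ge\Delta$.

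Replace each edge by $\lfloor D/\Delta\rfloor$ copies, and let these copies index the outputs. Their number $a$ lies between $ND/4$ and $ND/2$. In each block of a vertex, reserve one coordinate for each incident copy. For every copy $e=uv$ and every label $j$ of $v$, impose

$$f_b(v,j,e)=\sum_{i:\,\pi_e(i)=j}f_b(u,i,e),\qquad\sum_if_b(u,i,e)=\mathbf 1_{e=b}.$$

A satisfying labeling gives solutions supported on $N$ blocks. In this case $K^*\le a+ND\le5a$.

Conversely, suppose $\dim U\le La$, where $L=1/(8\lambda^2)$. Apply Lemma C.1 with $\theta=\lambda^2$, taking $D$ large enough that $2n\le a/4$. We get $|S|\le LN/(2\theta)$ and $\dim(W\cap\mathcal R_S)\ge a/2$.

The map $f\mapsto(\sum_if(u,i,e))_e$ is injective on $W$. So for at least half of the copies $e$, its $e$-th coordinate is nonzero on some $f\in W\cap\mathcal R_S$. For each such edge, the equations show that $S$ contains blocks $(u,i)$ and $(v,\pi_e(i))$ for some $i$.

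At most $N/8$ vertices have more than $T=4L/\theta$ labels in $S$, and they touch at most a quarter of the edges. Choosing labels uniformly at random from $S$ therefore satisfies an expected fraction at least $1/(4T^2)$ of the edges. For $\eta<1/(4T^2)$, NO instances thus have $K^*>La$. The gap is $L/5=r^{1-o(1)}$, which proves part 1.

### C.5 Kernels of size $3\times3$

Take $\Sigma=\Sigma_0$, so that $W\subset U$. Given a three-dimensional matching instance, create one block per triple and $D/3$ copies of each point. The coordinates of a block are the copies of its three points, and the $a=kD$ copies index the outputs. For each copy $e$, impose

$$\sum_{T\ni e}f_b(T,e)=\mathbf 1_{e=b}.$$

A perfect matching gives $K^*=2a$ by (10).

Conversely, let $\delta=\gamma/10$ and $c=\delta^2(1-\lambda_0^2)/2$, and take $D$ large enough that $2n\le ca$. Suppose $\dim U\le(1+c)a$. Lemma C.1 with $\theta=1-\delta$ gives a set $S$ with $|S|\le(1+3\delta)k$. Since $\dim\bar U-\dim\bar W\le ca$, it also gives

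$$\delta(1-\lambda_0^2)\dim\bar U\le ca+2n\le2ca .$$

Hence $\dim\bar W\le\delta a$, and $\dim(W\cap\mathcal R_S)\ge(1-\delta)a$. As $C$ is injective on $W$, the triples in $S$ cover at least $3(1-\delta)k$ points.

List these triples in any order. A triple that meets an earlier one covers at most two new points. So at least

$$3(1-\delta)k-2|S|\ge(1-9\delta)k>(1-\gamma)k$$

of them are pairwise disjoint. NO instances therefore have $K^*>(2+c)a$, which proves part 2. ∎
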